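# On Time-optimal Trajectories for a Car-like Robot with Several Trailers: Chattering and Unbounded Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal paths of the Dubins and Reeds-Shepp cars consist of a bounded number of simple pieces, and a similar description has long been sought for a car that tows trailers. We show that in general there is none. We consider a robot with linear and angular velocities in $[-1,1]$ and $n$ trailers, hitched on the axles, with lengths $L_1,\dots,L_n$. For two trailers with $1/\sqrt3<L_1<1$, there is a nonempty open set of initial-goal pairs for which every time optimal trajectory reverses infinitely many times. If $L_1^2+\dots+L_{n-1}^2>1$, in particular for three or more trailers of unit length, there is no bound on the number of steering switches that an optimal trajectory needs. For five or more trailers of arbitrary lengths, there is no bound on the number of reversals that it needs. All three phenomena occur near motions in which the front of the convoy revolves about a stationary axle.

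## 1 Introduction

The geodesics of a wheeled vehicle are useful in motion planning when they can be listed. For the Reeds-Shepp car, any two configurations are joined by an optimal path with at most five pieces, so a planner only has to compare finitely many candidates. The corresponding problem for a car-like robot with trailers was taken up by Chyba and Sekhavat [6] and by Chitsaz [5]. They studied the extremals for one trailer, as a first step toward such a characterization.

In this paper, we prove that a list of this kind cannot exist for several trailers, under the following assumptions. Lengths are measured in units of the turning radius of the robot at full speed.

* **Chattering (Theorem 6.5).** Let $n=2$ and $1/\sqrt3<L_1<1$, with $L_2$ arbitrary. For a nonempty open set of initial-goal pairs, every time optimal trajectory alternates infinitely often between full speed forward and full speed backward. For $n>2$ and the same $L_1$, such pairs still exist.
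* **Unbounded steering (Theorem 5.1).** Let $n\ge2$ and $L_1^2+\dots+L_{n-1}^2>1$. For every $N$, there is a nonempty open set of pairs for which every time optimal trajectory changes between left and right turning more than $N$ times.
* **Unbounded reversals (Theorem 6.6).** Let $n\ge5$, with arbitrary lengths. For every $N$, there is a nonempty open set of pairs for which every time optimal trajectory reverses more than $N$ times.

These statements concern globally optimal trajectories, and all the optimal trajectories between the given configurations. They therefore exclude any description by a bounded number of primitives, as long as the controls change sign a bounded number of times along each primitive. The second result covers the model of [5], in which the hitch has unit length, as soon as there are three trailers.

### 1.1 Related Work

Dubins [7] and Reeds and Shepp [17] found finite sufficient families for a car without trailers. Sussmann and Tang [20] derived them by geometric optimal control, and Balkcom and Mason [3] solved the differential drive. For one trailer, Chyba and Sekhavat [6] described the singular extremals. Chitsaz [5] integrated the equations and identified the elastica that occur along them.

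Laumond [13] proved that the $n$-trailer system is controllable. Sørdalen [18] converted it to chained form, and Jean [10] described its singular configurations. Pasillas-Lépine and Respondek [15] gave normal forms at those configurations and found the rigid curves, which include the pivots used below. Our coordinates are a variant of theirs. Those results depend only on the rolling constraints, whereas ours depend also on the velocity bounds.

Chattering was discovered by Fuller [8]; see Kupka [12] and Zelikin and Borisov [21] for the general theory. Sussmann [19] proved that it occurs for a car with bounded angular acceleration. Our problem has bounded velocities and no drift, so it is a sub-Finsler geodesic problem. In that setting, bounds on the number of arcs are known for several structures of step at most three [2, 4].

The closest work is that of Lokutsievskiy and Zelikin [14], who constructed the first sub-Finsler geodesics with chattering. Their examples contain Fuller's problem by design: a coordinate that measures time forces one control to equal $1$, and the other control then minimizes $\int y^2dt$. We also use such a coordinate, the heading of the robot. For trailers, however, the remaining cost is $\int v\,y^2dt$ with $v$ of either sign, and even its boundedness from below depends on $L_1$.

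We also borrow the junction argument of Kelley, Kopp and Moyer [11], the Goh transformation [9], and the energy method for dead cores [1].

## 2 Problem Specification

Let $P_0$ be the center of the robot and $\theta_0$ its orientation. Put $e(\theta)=(\cos\theta,\sin\theta)$. Trailer $i$ has orientation $\theta_i$ and axle center $P_i=P_{i-1}-L_ie(\theta_i)$, where $L_i>0$. With $\beta_i=\theta_{i-1}-\theta_i$, $v_0=v$ and $v_i=v_{i-1}\cos\beta_i$, the system is

$$
\dot P_0=v\,e(\theta_0),\qquad \dot\theta_0=\omega,\qquad \dot\theta_i=\frac{v_{i-1}\sin\beta_i}{L_i}\quad(1\le i\le n). \tag{2.1}
$$

The controls are measurable, with $(v,\omega)\in[-1,1]^2$. It follows that $\dot P_i=v_ie(\theta_i)$. We write (2.1) as $\dot q=vX+\omega Y$ and minimize the time needed to go from $q_I$ to $q_G$. The case $n=1$, $L_1=1$ is the problem of [5].

The fields $X,Y$ are bracket generating [13]. By the theorems of Chow and Filippov, optimal trajectories exist and the minimum time is continuous in $(q_I,q_G)$.

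**Definition.** A control *changes sign at most $N$ times* if its time interval can be cut into $N+1$ intervals, on each of which it is almost everywhere nonnegative or almost everywhere nonpositive. A sign change of $v$ is a *reversal*. A *turn* is a trajectory with $\omega\equiv1$.

We will use three elementary facts.

**(F1)** A turn of duration less than $\pi$ is time optimal, and every optimal trajectory with the same endpoints is a turn. This follows from $|\dot\theta_0|\le1$.

**(F2)** If all optimal controls for some pair have a certain property, then the same is true for some pair after more trailers, of any lengths, are attached. Indeed, apply one of these controls to the longer convoy. The resulting pair has the same minimum time, and each of its optimal controls is optimal for the original pair.

**(F3)** The set of pairs that have an optimal trajectory with at most $N$ sign changes of $v$ is closed, and likewise for $\omega$. This follows by taking weak-$*$ limits of controls and using the continuity of the minimum time.

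## 3 Pontryagin Maximum Principle

An *adjoint* along a trajectory is a nonzero covector $\lambda(t)$ such that $\frac{d}{dt}\lambda(F)=\lambda([vX+\omega Y,F])$ for every vector field $F$. The switching functions are $\phi_v=\lambda(X)$ and $\phi_\omega=\lambda(Y)$. By the Maximum Principle [16], a time optimal trajectory has an adjoint for which

$$
v\phi_v=|\phi_v|,\qquad \omega\phi_\omega=|\phi_\omega|,\qquad H=|\phi_v|+|\phi_\omega|\ \text{ is constant}. \tag{3.1}
$$

The same holds for a trajectory that minimizes a function $\Phi(q(T))$ with $T$ fixed and $q(T)$ free, and then $\lambda(T)=-d\Phi$.

The field $X$ is linear in $(\cos\theta_0,\sin\theta_0)$, and $Y=\partial_{\theta_0}$. Hence $[Y,[Y,X]]=-X$. By the Jacobi identity, $W=[X,[Y,X]]$ commutes with $Y$. Put

$$
\psi=\lambda(W),\quad \chi=\lambda([X,W]),\quad A=\lambda([Y,[X,W]]),\quad B=\lambda([X,[X,W]]).
$$

Along a turn we then have

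$$
\dot\phi_v=\lambda([Y,X]),\quad \dot\phi_\omega=-v\dot\phi_v,\quad \ddot\phi_v=-\phi_v+v\psi,\quad \dot\psi=v\chi,\quad \dot\chi=A+vB. \tag{3.2}
$$

## 4 Pivots

Fix $1\le k<n$. Put $r_i=(L_{i+1}^2+\dots+L_k^2)^{1/2}$, so that $r_k=0$, and put $R=r_0$. Let $q^*$ be the configuration given by

$$
\sin\beta_i=\frac{L_i}{r_{i-1}},\quad \cos\beta_i=\frac{r_i}{r_{i-1}}\quad(1\le i\le k),\qquad \theta_k=\dots=\theta_n=0,\qquad P_n=0 .
$$

In particular, $\beta_k=\pi/2$. If we start at $q^*$ with $v=R\omega$, then $\beta_1,\dots,\beta_k$ remain constant and $P_k,\dots,P_n$ remain at rest. We call this motion a *pivot*. We now build coordinates near $q^*$ adapted to it. In this section, $v_i$ denotes its value for $v=1$.

Write $P_n=(s,g_0)$ and $m=n-k+1$. We have $Xs=v_n\cos\theta_n$, and for $i>k$,

$$
X\theta_i=\frac{\tan\beta_i}{L_i\cos\beta_{i+1}\cdots\cos\beta_n\cos\theta_n}\,Xs .
$$

Hence the relations $Xg_j=g_{j+1}Xs$, for $0\le j<m$, define analytic functions $g_1=\tan\theta_n,\ g_2,\dots,g_m$ that vanish at $q^*$. By induction, $g_j$ depends only on $\theta_{n-j+1},\dots,\theta_n$, and its derivative in $\theta_{n-j+1}$ is positive at $q^*$.

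Put $\xi=g_m$ and $\mu=X\xi$. Then $\mu/v_{k-1}$ is a function of $\beta_k,\theta_k,\dots,\theta_n$ that is positive at $q^*$. Define

$$
y_0=-s,\qquad y_{j+1}=Xy_j/\mu\quad(0\le j<k).
$$

The function $y_1$ is $-\cos\beta_k$ times a positive function of $\beta_k,\theta_k,\dots,\theta_n$. Moreover,

$$
X\beta_i=v_{i-1}\Big(\frac{\tan\beta_{i-1}}{L_{i-1}}-\frac{\sin\beta_i}{L_i}\Big)\qquad(2\le i\le k).
$$

By induction, for $j\ge1$ the function $y_j$ depends only on $\beta_{k-j+1},\dots,\beta_k,\theta_k,\dots,\theta_n$, and its derivative in $\beta_{k-j+1}$ is positive at $q^*$. Finally, put

$$
u_j=\sum_{i=0}^{j}\frac{j!}{(j-i)!}\,y_0^{\,j-i}g_{m-i}\qquad(1\le j\le m).
$$

Since $Xg_l=-g_{l+1}Xy_0$ for $l<m$, the derivative of this sum telescopes to $Xu_j=\mu y_0^j$.

All these changes of variables are triangular, so $(\xi,y_0,\dots,y_k,u_1,\dots,u_m)$ are coordinates. Only $y_k$ depends on $\beta_1$. We put $\nu=Yy_k$ and $\kappa=Xy_k$. Along the pivot $y_0\equiv0$, and hence every $y_j$ vanishes. This gives $\nu+R\kappa=0$ at $q^*$. We have proved the following.

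**Lemma 4.1.** *In analytic coordinates centered at $q^*$, system (2.1) is*

$$
\dot\xi=\mu v,\qquad \dot y_j=\mu v\,y_{j+1}\ \ (0\le j<k),\qquad \dot y_k=\nu\omega+\kappa v,\qquad \dot u_j=\mu v\,y_0^j\ \ (1\le j\le m). \tag{4.1}
$$

*The values of $\mu,\nu,\kappa$ at $q^*$ are $\mu_0>0$, $\nu_0>0$ and $-\nu_0/R$. We have $y_1=0$ exactly when $\beta_k=\pi/2$. Changing $u_m$ alone translates the whole convoy, so $\mu,\nu,\kappa$ and $\theta_0$ do not depend on $u_m$.*

When $R>1$, the fastest pivot has $v=1$ and leaves room for steering. When $R<1$, it has $\omega=1$ and leaves room for changes of speed.

## 5 Regular Extremals

Let $n\ge2$ and $k=n-1$, so that $m=2$. Assume $R>1$. Fix an integer $N$, and a number $K$ to be chosen below.

**A rescaled problem.** Give $t$ and $\xi$ weight $1$, give $y_j$ weight $n-j$, and give $u_j$ weight $jn+1$. Divide each variable by $\varepsilon$ raised to its weight. The system keeps the form (4.1). Its coefficients now differ from $\mu_0,\nu_0,-\nu_0/R$ by $O(\varepsilon)$, in the $C^1$ norm on bounded sets.

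Start from the point at which $y_0=1$ and all other coordinates vanish. By the triangular form of (4.1), the trajectories on $[0,K]$ are bounded uniformly for small $\varepsilon$. Among them, minimize the value at time $K$ of

$$
\Phi=\sqrt\varepsilon\,u_2-\xi .
$$

We have $X\Phi=\mu(\sqrt\varepsilon\,y_0^2-1)<0$. So the endpoint of a minimizer cannot be reached before time $K$, since the remaining time could be used to lower $\Phi$. Thus every minimizer is time optimal, and every time optimal trajectory with the same endpoints is a minimizer.

Write the adjoint of a minimizer as $\lambda=d\xi+\sqrt\varepsilon\,p$. Then $p(K)=-du_2$, and $p$ solves the adjoint equation with the forcing term $-\varepsilon^{-1/2}v\,d\mu=O(\sqrt\varepsilon)$. Hence $p$ is bounded. Denoting its $y_j$-component by $p_j$, we obtain

$$
\phi_v=\mu+O(\sqrt\varepsilon)>0,\qquad \phi_\omega=\sqrt\varepsilon\,\nu\,p_k .
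$$

Therefore $v\equiv1$ for small $\varepsilon$.

**The limit.** Take any sequence of minimizers with $\varepsilon\to0$. Along a subsequence, $\omega$ converges weakly-$*$, and the trajectories and $p$ converge uniformly. In the limit, $\dot p_0=2\mu_0y_0$ and $\dot p_j=-\mu_0p_{j-1}$. So the limit $f$ of $p_k$ satisfies

$$
f^{(n)}=2(-1)^k\mu_0^n\,y_0,\qquad y_0^{(n)}=\mu_0^k\nu_0\,(\omega-1/R). \tag{5.1}
$$

On each compact interval where $f\ne0$, the minimizers eventually have $\omega=\operatorname{sgn}f$.

For every control with $v\equiv1$, we have $\xi(K)=\mu_0K+O(\varepsilon)$. Comparing the values of $\Phi/\sqrt\varepsilon$, we see that the limit minimizes $\int_0^Ky_0^2\,dt$ subject to the second equation in (5.1). This is Fuller's problem of order $n$.

Since $R>1$, a smooth cutoff function with small $n$-th derivative is an admissible $y_0$. The minimum is therefore bounded independently of $K$. On an interval of length $\ell$ where $\omega\equiv1$ or $\omega\equiv-1$, the function $y_0$ is a polynomial of degree $n$ whose leading coefficient is bounded away from zero. Hence $\int y_0^2\ge c\,\ell^{2n+1}$ there, and $\ell\le\ell_0$ for some $\ell_0$ independent of $K$. Choose $K>(N+1)\ell_0$.

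Let $\tau$ be the first time at which $f,\dots,f^{(2n-1)}$ all vanish, or $\tau=K$ if there is no such time. Then $\tau>0$, and the zeros of $f$ in $[0,\tau)$ are isolated.

Suppose that $f$ changes sign at most $N$ times in $[0,\tau)$. Then $\tau\le(N+1)\ell_0<K$. On the last interval $[\tau',\tau]$ of constant sign, (5.1) gives $f=c(t-\tau)^{2n}$ with $c\neq0$. Thus $f(\tau')\ne0$, which forces $\tau'=0$. But then $y_0$ is a nonzero multiple of $(t-\tau)^n$ on $[0,\tau]$, which contradicts $\dot y_0(0)=0$.

So $f$ changes sign more than $N$ times. The sequence of minimizers was arbitrary. Hence, for small $\varepsilon$, every minimizer has $N+2$ successive intervals on which $\omega$ is alternately $1$ and $-1$. Together with (F3), this proves the following theorem.

**Theorem 5.1.** *Let $n\ge2$ and $L_1^2+\dots+L_{n-1}^2>1$. For every $N$, there is a pair of configurations between which every time optimal trajectory has $v\equiv1$ and contains $N+2$ circular arcs with $\omega=1$ and $\omega=-1$ alternately. For all sufficiently close pairs, $\omega$ changes sign more than $N$ times along every time optimal trajectory.*

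Because $v\equiv1$, the first assertion also holds if the robot is a Dubins car ($v=1$) or a Reeds-Shepp car ($v=\pm1$).

## 6 Singular Extremals

Every turn is a $\phi_v$-singular extremal, with adjoint $d\theta_0$, and short turns are optimal by (F1). We show that for suitable endpoints none of these turns is simple.

### 6.1 Two Trailers

Let $n=2$, $k=1$ and $1/\sqrt3<L=L_1<1$. Write $(y,w,z,u)=(y_0,y_1,u_1,u_2)$, so that

$$
\dot\xi=\mu v,\qquad \dot w=\nu\omega+\kappa v,\qquad dy=w\,d\xi,\qquad dz=y\,d\xi,\qquad du=y^2d\xi. \tag{6.1}
$$

We call $(\xi,y,w,z)$ the *reduced state*. It determines $\theta_0$, so the reduced endpoints of a turn determine its duration. A *pivot arc* is a turn of positive duration with $w\equiv0$. Along it, $v=L$ and $y$ is constant. Its *length* is the increase of $\xi$.

We work in a small box $\Omega$ about the origin of the reduced space. We fix $T>0$ so small that trajectories of duration at most $2T$ that start near $q^*$ stay in the box of half the size. All trajectories below are pieces of such trajectories.

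If $\Omega$ is small, there is $\eta_0>0$ for which the following curves in $\Omega$, subject to $dy=w\,d\xi$ and $dz=y\,d\xi$, can be traversed as turns.

* **(T1)** A graph $z=z(\xi)$ with $|z'''|\le\eta_0$, with $\xi$ increasing. Here $v=\nu/(\mu z'''-\kappa)$ is close to $L$, so $0<v<1$.
* **(T2)** A curve with $w$ increasing and $|d\xi/dw|\le\eta_0$. Here $v$ is close to $0$.

**Definition.** A turn is *minimal* if its final $u$ is the least among all turns with the same initial configuration and the same final reduced state.

Minimal turns exist by Filippov's theorem. Since (6.1) does not depend on $u$, every piece of a minimal turn is minimal.

**Coercivity.** The increase of $u$ is $\int\mu v\,y^2dt$, and the integrand is negative when the robot backs up. We compensate for this with a function $V(w,y)$. Put

$$
b_\pm=\frac{\mu_0L}{\nu_0(1\mp L)},\qquad Q=wV_y+y^2 .
$$

We look for a $C^1$ function with $V(\varepsilon w,\varepsilon^2y)=\varepsilon^5V(w,y)$ for $\varepsilon>0$, such that

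$$
b_-Q<V_w<b_+Q\qquad\text{for }(w,y)\neq(0,0). \tag{6.2}
$$

For $\gamma>0$, the polynomial $V^\gamma=\gamma wy^2+\frac23\gamma^2w^3y+\frac2{15}\gamma^3w^5$ satisfies

$$
V^\gamma_w=\gamma Q^\gamma,\qquad Q^\gamma=\Big(y+\gamma\big(1-\tfrac1{\sqrt3}\big)w^2\Big)\Big(y+\gamma\big(1+\tfrac1{\sqrt3}\big)w^2\Big).
$$

Since $1/\sqrt3<L<1$, there is $h>0$ such that $\gamma_\pm=h/(1\mp1/\sqrt3)$ satisfy $b_-<\gamma_-<\gamma_+<b_+$. Let $\Gamma$ be the parabola $y=-hw^2$. Take $V^{\gamma_+}$ above $\Gamma$ and $V^{\gamma_-}$ below it.

On $\Gamma\setminus\{0\}$ both polynomials have $Q=0$. Hence both have $V_w=0$ and $V_y=-y^2/w$. By the identity $5V=wV_w+2yV_y$, their values agree too. The glued function is therefore $C^1$. Off $\Gamma$ it has $Q>0$, and so it satisfies (6.2) there.

Now add $\eta(w^3y+bw^5)$, where $5b=\gamma_++3h$. On $\Gamma$ this gives $Q=\eta w^4$ and $V_w=\gamma_+Q$. By compactness of the curve $w^4+y^2=1$ and by homogeneity, (6.2) holds everywhere for small $\eta>0$.

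Inequalities (6.2) say that $\nu_0(1-v/L)V_w+\mu_0vQ>0$ for $v=\pm1$, and hence for all $|v|\le1$. Both $V_w$ and $Q$ are $O(w^4+y^2)$, so the inequality survives a small change of the coefficients. We shrink $\Omega$ and $T$ accordingly and obtain the following.

**Lemma 6.1.** *There is $c_0>0$ such that, along every turn in $\Omega$ and for every constant $c$,*

$$
\frac d{dt}V(w,y-c)+(y-c)^2\dot\xi\ \ge\ c_0\big(w^4+(y-c)^2\big).
$$

**Minimal turns contain a pivot arc.** For a turn on $[a,b]$ with $\Delta\xi=\xi(b)-\xi(a)>0$, define

$$
c=\frac{\Delta z}{\Delta\xi},\qquad \rho^4=w^4+(y-c)^2,\qquad \delta^4=\rho(a)^4+\rho(b)^4,\qquad E=\int(y-c)^2d\xi=\Delta u-c^2\Delta\xi .
$$

The numbers $\delta\ge0$ and $E$ are continuous functions of the endpoints, and both vanish for a pivot arc. Lemma 6.1 gives

$$
c_0\int_a^b\rho^4dt\le E+C\delta^5. \tag{6.3}
$$

Fix $d>0$; constants may now depend on $d$. Suppose that the turn is minimal, that $\Delta\xi\ge d$, and that $\delta$ is small. We construct a competitor of type (T1). Let $\zeta$ be a smooth cutoff function supported in $(-1,1)$ and equal to $1$ near $0$. To the linear interpolant of $z$ between the two endpoints, add

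$$
\zeta\Big(\frac{\xi-\xi(a)}{M\delta}\Big)\Big[(y(a)-c)(\xi-\xi(a))+\tfrac12w(a)(\xi-\xi(a))^2\Big]
$$

and the analogous term at $b$. If $\delta=0$, add nothing.

The resulting graph has the required reduced endpoints. Its third derivative is $O(1/M)$, so it is a turn for a large fixed $M$. Along it, $y-c$ is $O(\delta^2)$ and is supported on a set of length $O(\delta)$. Minimality gives $E\le C\delta^5$, and then (6.3) gives

$$
\int_a^b\rho^4dt\le C\delta^5. \tag{6.4}
$$

Now suppose $\Delta\xi\ge2d$. By (6.4), there are $a'\in[a,a+K\delta]$ and $b'\in[b-K\delta,b]$ at which $\rho^4\le C\delta^4/K$. Let $c'$ and $\delta'$ be the quantities attached to $[a',b']$. Since

$$
c'-c=\frac1{\xi(b')-\xi(a')}\int_{a'}^{b'}(y-c)\,\dot\xi\,dt,
$$

we have $(c'-c)^2\le C\delta^5$. Hence $\delta'^4\le C\delta^4/K+C\delta^5$. If $K$ is large and $\delta$ is small, then $\delta'\le\delta/2$.

We iterate this step. Each endpoint moves by at most $2K\delta$ in total, so the increase of $\xi$ remains at least $d$ when $\delta$ is small. By (6.4), $w\equiv0$ on the intersection of the intervals. This proves the following.

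**Lemma 6.2.** *For every $d>0$ there is $\delta_0>0$ such that a minimal turn with $\Delta\xi\ge2d$ and $\delta\le\delta_0$ contains a pivot arc of length at least $d$.*

**Singular adjoints.** Put $D_0=\partial_\xi+w\partial_y+y\partial_z+y^2\partial_u$, so that $X=\mu D_0+\kappa\partial_w$ and $Y=\nu\partial_w$. Then

$$
[Y,X]\equiv\nu\mu\,\partial_y\pmod{D_0,\partial_w},\qquad W\equiv-\nu\mu^2(\partial_z+2y\partial_u)\pmod{D_0,\partial_w,\partial_y}.
$$

Therefore $X,Y,[Y,X],W$ span the kernel of $\alpha=du-2y\,dz+y^2d\xi$. One more bracket gives $\alpha([X,W])=-2\nu\mu^3w$. Also, $\alpha([Y,F])=Y(\alpha(F))$ for every field $F$. The form $d\theta_0$ annihilates $X$ and all brackets of $X$ and $Y$.

Suppose that $\phi_v\equiv0$ on an interval $I$ of a turn, and that $v\ne0$ on some subinterval. By (3.2), $v\psi=0$, and so $(\psi^2)^{\cdot}=2v\psi\chi=0$. Since $\psi$ vanishes on the subinterval, it vanishes on $I$. Thus $\lambda-\phi_\omega d\theta_0$ annihilates $\ker\alpha$. The quantities $\phi_\omega$ and $\lambda_0=-\lambda(\partial_u)$ are constant on $I$. Finally, $v\chi=\dot\psi=0$. We record the result.

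**Lemma 6.3.** *On such an interval $I$,*

$$
\lambda=\phi_\omega\,d\theta_0-\lambda_0\alpha,\qquad \chi=2\lambda_0\nu\mu^3w,\qquad \lambda_0vw=0\ \text{ a.e.}
$$

*At the points of $I$ where $w=0$, we have $A=2\lambda_0\nu^2\mu^3$.*

**Entering a pivot arc.** Consider a minimal turn on $[a,b]$ with a maximal pivot arc that begins at a time $t^*>a$.

We apply the Maximum Principle to the minimization of the final $u$, using $\theta_0$ as time and $v$ as the only control. It gives an adjoint, not a multiple of $d\theta_0$, such that $v\phi_v=|\phi_v|$ and $\lambda_0\ge0$. On the pivot arc $0<v<1$, so $\phi_v\equiv0$ there. Lemma 6.3 then shows that $\lambda_0>0$.

On the pivot arc we have $\psi=\chi=0$, $A>0$ and $A+LB=0$. Since $L<1$,

$$
A+B<0<A-B\qquad\text{at }t^*.
$$

On an interval where $v\equiv1$ or $v\equiv-1$, (3.2) gives $\phi_v^{(3)}=-\dot\phi_v+\chi$ and $\phi_v^{(4)}=-\ddot\phi_v+A+vB$. Hence on such intervals near $t^*$,

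$$
v\,\phi_v^{(4)}<0. \tag{6.5}
$$

Suppose that $\phi_v\ge0$ on a short interval $(t^*-\eta,t^*)$. Let $(t_1,t_2)$ be a component of the set where $\phi_v>0$ in this interval.

If $t_1>t^*-\eta$, then both endpoints are double zeros of the $C^1$ function $\phi_v$. Hermite interpolation gives

$$
\phi_v(t)=\tfrac1{24}\phi_v^{(4)}(t')\,(t-t_1)^2(t-t_2)^2
$$

for some $t'\in(t_1,t_2)$. This is negative by (6.5), a contradiction. If $t_2=t^*$, then $\phi_v$ and its first three left derivatives vanish at $t^*$, and Taylor's formula gives the same contradiction.

Thus $\phi_v\equiv0$ on a left neighborhood of $t^*$. The hypothesis $\phi_v\le0$ leads to the same conclusion, by the same argument with the signs reversed.

By Lemma 6.3, $vw=0$ on that neighborhood. Wherever $w\ne0$, we therefore have $\dot w=\nu>0$, so $w$ cannot leave zero and return to it. Since the pivot arc is maximal, $v=0$ and $w<0$ just before $t^*$. The robot rotates in place, and $y$ equals a constant $c$ during both this rotation and the pivot arc.

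We show that this is not minimal. Choose a smooth function $g\le0$, not identically zero, with compact support in $(-1,0)$ and $|g'(s)/s|\le\eta_0$. Replace the part $-\varepsilon\le w\le0$ of the rotation by the curve

$$
y=c+\varepsilon^2g(w/\varepsilon),\qquad d\xi=dy/w .
$$

It is of type (T2), and along it

$$
\int(y-c)^2d\xi=\varepsilon^5\int_{-1}^0\frac{g^2g'}{s}\,ds=\frac{\varepsilon^5}3\int_{-1}^0\frac{g^3}{s^2}\,ds<0 .
$$

It ends with $w=0$ and $y=c$. It has changed $\xi$ by $O(\varepsilon)$ and $z-c\xi$ by $O(\varepsilon^3)$.

We remove the last error by multiplying it by a fixed cutoff function along the pivot arc. This gives a graph of type (T1) that rejoins the arc and contributes $O(\varepsilon^6)$ to $\int(y-c)^2d\xi$. For fixed reduced endpoints, this integral differs from $\Delta u$ by a constant. So for small $\varepsilon$ we have lowered the final $u$, which is impossible.

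Hence $\phi_v$ takes both signs in every left neighborhood of $t^*$, and the following lemma holds.

**Lemma 6.4.** *If a minimal turn has a maximal pivot arc that begins at a time $t^*$ later than its initial time, then every left neighborhood of $t^*$ contains an interval with $v=1$ and an interval with $v=-1$.*

We say in this case that the trajectory *chatters*.

**An open set of pairs.** Let $7d$ be the length of the pivot arc of duration $T$ that starts at $q^*$. Choose $q_I$ close to $q^*$ with $w(q_I)\ne0$. The turn from $q_I$ with $v\equiv L$ and duration $T$ has $\Delta\xi\ge6d$, and its $\delta$ is as small as we wish. Let $q_G$ be the endpoint of a minimal turn with the same initial configuration and final reduced state. By Lemmas 6.2 and 6.4, every minimal turn from $q_I$ to $q_G$ contains a pivot arc of length at least $3d$ and chatters.

Let $\Sigma$ be the closed set of pairs that are joined by a turn of duration at most $2T$. Lowering the $u$-coordinate of $q_G$ takes $(q_I,q_G)$ out of $\Sigma$. So every neighborhood of $(q_I,q_G)$ meets the complement of $\Sigma$ in a nonempty open set. We claim that, if the neighborhood is small, all time optimal trajectories for the pairs in this open set chatter.

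Suppose not. Then there are time optimal trajectories $q_j(\cdot)$ that are not turns, do not chatter, and have endpoints tending to $(q_I,q_G)$. Their durations tend to $T$. Choose adjoints satisfying (3.1), with $|\lambda_j(0)|=1$. Along a subsequence, the controls converge weakly-$*$, and the trajectories and adjoints converge uniformly. The limit is a minimal turn from $q_I$ to $q_G$, with a nonzero adjoint that satisfies (3.1).

This adjoint has $H>0$. Otherwise $\phi_v\equiv\phi_\omega\equiv0$, and Lemma 6.3 gives $\lambda_0\neq0$ and $vw\equiv0$. That is impossible on an interval with $v=1$, where $w$ is strictly monotone.

On the pivot arc of the limit, $\phi_v=0$, and so $\phi_\omega=H>0$. Take this arc to be maximal. Choose $a$ slightly before its beginning, with $w(a)\neq0$, and choose $b<T$ near its end. We can arrange that $\phi_\omega>0$ on $[a,b]$, that $\Delta\xi>2d$, and that $\delta$ and $|E|$ are as small as we wish. For large $j$, the same properties hold for $q_j$. In particular, $q_j$ is a turn on $[a,b]$.

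This turn is minimal. Indeed, suppose that it is not, and replace it by a minimal turn with the same reduced endpoints. This lowers $u$ by a positive amount, which by (6.3) is at most $E+C\delta^5$. By Lemma 6.2, the new piece contains a pivot arc of length $d$. On that arc, add to $z(\xi)$ a bump $s\zeta_1(\xi)$, where $\zeta_1$ is a translate of a fixed smooth function, not identically zero, supported inside the arc. This raises $u$ by exactly $s^2\int\zeta_1'^2d\xi$. For $|s|$ below a bound depending only on $d$, the curve is of type (T1). Since $E+C\delta^5$ is small, we can choose $s\neq0$ so as to restore the original value of $u$.

We obtain a trajectory with the same endpoints and duration as $q_j$, so it is time optimal. It is not a turn, because we changed nothing outside $[a,b]$. Along the bump, $0<v<1$ and $w\not\equiv0$. By (3.1) and Lemma 6.3, its adjoint has $\lambda_0=0$ and is a multiple of $d\theta_0$ there, and hence at all times. Then (3.1) forces $\omega\equiv1$ throughout, a contradiction.

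So $q_j$ is a minimal turn on $[a,b]$, with $w(a)\ne0$. By Lemmas 6.2 and 6.4, it chatters, contrary to our assumption. This proves the claim. With (F2), we obtain our main theorem.

**Theorem 6.5.** *Let $n=2$, $1/\sqrt3<L_1<1$ and $L_2>0$. There is a nonempty open set of pairs of configurations with the following property. Every time optimal trajectory between them contains a pivot arc, and immediately before this arc it alternates infinitely often between intervals with $(v,\omega)=(1,1)$ and intervals with $(v,\omega)=(-1,1)$.*

*For $n>2$, the same $L_1$ and arbitrary other lengths, there are pairs for which every time optimal trajectory reverses infinitely often.*

The constant $1/\sqrt3$ is exact for inequality (6.2). With coefficients frozen at $q^*$, a forward arc and a backward arc form the closed loop $y=\frac12b_\pm(1-w^2)-\frac13(b_++b_-)$, $|w|\le1$. Along this loop,

$$
\int y^2d\xi=\tfrac2{45}(b_+-b_-)(b_+^2-4b_+b_-+b_-^2),
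$$

which is positive only when $L>1/\sqrt3$.

### 6.2 Five Trailers

Let $n=5$ and $k=3$, so that $m=3$. The lengths are arbitrary. We consider short turns that start at $q^*$.

**The Goh transformation.** Follow the orbit of $X$ through a point until it meets $\xi=0$. Denote the values of $y_j$ and $u_j$ there by $a_j$ and $U_j$. Together with $\xi$, these are coordinates near $q^*$, and $Xa_j=XU_j=0$. Put

$$
\rho=|\xi|+\sum_{j=0}^2|a_j|^{1/(3-j)}+\sum_{j=1}^3|U_j|^{1/(3j+1)},\qquad \Pi(s)=\sum_{j=0}^3\frac{a_js^j}{j!}.
$$

Rescale the variables, giving $\xi$ weight $1$, $y_j$ weight $3-j$, and $u_j$ weight $3j+1$. The field $\varepsilon X/\mu$ becomes

$$
\partial_\xi+\sum_{j<3}y_{j+1}\partial_{y_j}+\sum_jy_0^j\,\partial_{u_j}+\varepsilon\frac\kappa\mu\,\partial_{y_3},
$$

and $Y$ remains $\nu\,\partial_{y_3}$. Here $\kappa,\mu,\nu$ are evaluated at the unscaled point, so both fields are smooth in $\varepsilon$ up to $\varepsilon=0$.

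At $\varepsilon=0$, we have $y_0=\Pi(\xi)$ along an orbit of $X$, and $U_j=u_j-\int_0^\xi\Pi^j\,ds$. Varying $y_3$ alone changes $\Pi(s)$ at the rate $(s-\xi)^3/6$. This determines $Ya_j$ and $YU_j$ at $\varepsilon=0$. Taking $\varepsilon=\rho$, we obtain them for the true system, with errors of one higher order in $\rho$.

In particular $Ya_3>0$, so we may use $\tau=a_3$ as time along a turn. Dividing by $Ya_3$, we get

$$
\begin{aligned}
a_2'&=-\xi+O(\rho^2), & a_1'&=\tfrac12\xi^2+O(\rho^3), & a_0'&=-\tfrac16\xi^3+O(\rho^4),\\
U_1'&=\tfrac1{24}\xi^4+O(\rho^5), & U_2'&=O(\rho^7), & U_3'&=\tfrac12\int_0^\xi\Pi(s)^2(\xi-s)^3ds+O(\rho^{11}).
\end{aligned} \tag{6.6}
$$

Also $\xi'=\mu v/Ya_3$. So $|\xi'|\le C$ along every turn, and every function $\xi(\tau)$ with $\xi(0)=0$ and $|\xi'|\le c_1$ comes from a turn, for some $c_1>0$.

We work on $[0,\tau_1]$, with $\tau_1$ small and fixed. Let $S=\max\rho$. By (6.6), each of the six terms of $\rho$ other than $|\xi|$ is at most $C\tau_1^{1/10}S$. Therefore

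$$
S\le2\max|\xi|. \tag{6.7}
$$

**A zigzag.** Fix $N$, put $M=5(N+1)$, and cut $[0,\tau_1]$ into $M$ equal intervals. Consider the turn along which $\xi$ equals $\varepsilon$ and $-\varepsilon$ alternately on these intervals, except for transitions of slope $\pm c_1$ at their beginnings. Let $q_\varepsilon$ be its endpoint. By (F1), every time optimal trajectory from $q^*$ to $q_\varepsilon$ is a turn of the same duration, and it ends at $\tau=\tau_1$. Consider any such turn. We let $\varepsilon\to0$ with $M$ fixed.

By (6.6), the function $\Psi=24U_1-4\varepsilon^2a_1+\varepsilon^4\tau$ satisfies

$$
\Psi'=(\xi^2-\varepsilon^2)^2+O(\rho^5+\varepsilon^2\rho^3).
$$

Evaluating along the zigzag gives $\Psi(q_\varepsilon)\le CM\varepsilon^5$. Hence our turn satisfies

$$
\int_0^{\tau_1}(\xi^2-\varepsilon^2)^2d\tau\le CM\varepsilon^5+C\tau_1(S^5+\varepsilon^2S^3). \tag{6.8}
$$

Suppose $\max|\xi|\ge4\varepsilon$. Since $\xi$ is Lipschitz and starts at $0$, the left side is at least $cS^5$, by (6.7). As $\tau_1$ is small, the last term in (6.8) can be absorbed, and $S^5\le CM\varepsilon^5$. So in all cases $S=O(\varepsilon)$, and the left side of (6.8) is $O(\varepsilon^5)$.

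Let $\sigma=1$ where $\xi\ge0$ and $\sigma=-1$ elsewhere, and put $p(\tau)=\int_0^\tau\sigma$. We have shown that $\xi/\varepsilon$ is bounded and that $\xi/\varepsilon-\sigma\to0$ in $L^2$. By (6.6), uniformly in $\tau$,

$$
a_2/\varepsilon=-p+o(1),\qquad a_1/\varepsilon^2=\tau/2+o(1),\qquad a_0/\varepsilon^3=-p/6+o(1).
$$

Consequently, for bounded $s$,

$$
\varepsilon^{-3}\Pi(\varepsilon s)=\tau f(s)-p\,g(s)+o(1),\qquad f=\frac{s^3+3s}6,\quad g=\frac{3s^2+1}6 .
$$

Let $I_1,I_2,I_3>0$ be the integrals of $f^2$, $fg$ and $g^2$ against $(1-s)^3ds$ on $[0,1]$. Since $f$ is odd, $g$ is even and $\sigma=p'$, the last equation in (6.6) gives

$$
\begin{aligned}
2\varepsilon^{-10}U_3(q_\varepsilon)&=\int_0^{\tau_1}\big(I_1\tau^2-2I_2\tau pp'+I_3p^2\big)d\tau+o(1)\\
&=\tfrac13I_1\tau_1^3-I_2\tau_1p(\tau_1)^2+(I_2+I_3)\int_0^{\tau_1}p^2d\tau+o(1).
\end{aligned}
$$

The endpoint also determines $p(\tau_1)$ up to $o(1)$, through $a_2$. It therefore determines $\int p^2$ up to $o(1)$. For the zigzag, $p$ tends to a sawtooth function between $0$ and $\tau_1/M$. So every optimal trajectory from $q^*$ to $q_\varepsilon$ has

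$$
\int_0^{\tau_1}p^2d\tau=\frac{\tau_1^3}{3M^2}+o(1)=\frac{\tau_1^3}{75(N+1)^2}+o(1). \tag{6.9}
$$

Suppose that one of them has at most $N$ reversals. Then $\xi$ is monotone on each of $N+1$ intervals, and so $p$ is linear with slope $\pm1$ on each of $2(N+1)$ intervals. An interval of length $\ell$ contributes at least $\ell^3/12$ to $\int p^2$. By convexity,

$$
\int_0^{\tau_1}p^2d\tau\ge\frac{\tau_1^3}{48(N+1)^2}.
$$

This contradicts (6.9) for small $\varepsilon$. With (F2) and (F3), we have proved the following theorem.

**Theorem 6.6.** *Let $n\ge5$, and let $L_1,\dots,L_n>0$ be arbitrary. For every $N$, there is a nonempty open set of pairs of configurations between which every time optimal trajectory reverses more than $N$ times.*

## 7 Conclusion and Future Work

We have shown that time optimal trajectories admit no uniform bound on the number of sign changes of the controls in the following cases:

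* for two trailers, whenever $L_1>1/\sqrt3$ and $L_1\ne1$;
* for three or four trailers, whenever $L_1>1/\sqrt3$ or $L_1^2+\dots+L_{n-1}^2>1$;
* for five or more trailers, always.

When $1/\sqrt3<L_1<1$, even a single optimal trajectory may need infinitely many reversals. All our examples lie near a configuration in which one hitch angle is a right angle.

Our results do not cover a single trailer, or the remaining lengths for two, three and four trailers. We also do not know whether infinitely many switches can be forced when all lengths equal $1$. A question of practical interest is how much time is lost when a planner is allowed only $N$ reversals.
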